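# THE INFINITE-HORIZON AVERAGING ERROR OF SIGN-SIGN LMS WITH MIXING INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The noise-free sign-sign algorithm with stepsize $\mu$ is compared with its averaged equation at all times, including the approach to the origin, where the averaged update is discontinuous. The input is stationary, has summable $\beta$-mixing coefficients, and does not concentrate near hyperplanes. If the averaged differential equation is stable, the worst mean error over all times and all initial values in the unit ball lies between constant multiples of $\sqrt\mu$ and $\omega(\sqrt\mu)$, where $\omega$ is the modulus of continuity of the averaged flow. Under a nondegeneracy condition its order is exactly $\omega(\sqrt\mu)$. For zero-mean Gaussian inputs in this class the order is $\sqrt\mu$. For each $h>0$ there is a geometrically mixing input with error at least of order $\mu^h$, and no nonsummable mixing rate guarantees a finite error. Finally, for nondegenerate inputs with summable uniform mixing coefficients and small $\mu$, a linearly growing averaged solution makes the high moments of the algorithm diverge.

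## 1. INTRODUCTION

In the absence of measurement noise, the parameter error of the sign-sign LMS algorithm obeys

$$\theta_{k+1}=\theta_k-\mu F(X_k,\theta_k),\qquad F(X,\theta)=\operatorname{sgn}(X)\operatorname{sgn}(X'\theta), \tag{1.1}$$

where $X_k=(x_k,\dots,x_{k-n+1})'$ is the regressor and $n\ge2$. With $f(\theta)=EF(X_0,\theta)$, the averaged recursion and the averaged differential equation are

$$\theta^a_{k+1}=\theta^a_k-\mu f(\theta^a_k),\qquad \theta_0^a=\theta_0, \tag{1.2}$$

$$\dot\theta=-f(\theta). \tag{1.3}$$

Anderson, Mareels, Sethares and Johnson [1] showed that $\sup_{k\le T/\mu}E|\theta_k-\theta_k^a|\to0$ as $\mu\to0$, provided the solution of (1.3) avoids the origin on $[0,T]$. A stable solution of (1.3) reaches the origin in finite time, so their result stops short of the convergence it is meant to describe. It gives no explicit rate. They also left open whether instability of the averaged equation passes to the algorithm.

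Other limit theorems for discontinuous updates appear in [2] and [3], and the latter includes a finite-horizon central limit theorem. Convergence of (1.1) for white inputs is studied in [4]. Discontinuous mean fields are treated through differential inclusions in [5] and [6], with error bounds in [5] under a one-sided Lipschitz condition. Bounds that hold for all time go back to [7], for Lipschitz mean fields and independent data. The closest result is that of Chau, Kumar, Rásonyi and Sabanis [8], who obtain $\sup_kE|\theta_k-\theta_k^a|\le C\sqrt\mu$ for a class of discontinuous updates with dependent data. They require a twice differentiable mean field with an exponentially contracting flow. This excludes (1.1), since $f$ is discontinuous at the very point to which the algorithm should converge.

We show that the discontinuity can change the rate. Near the origin the flow of (1.3) may magnify small perturbations by an unbounded factor. This magnification, applied to a perturbation of size $\sqrt\mu$, is the averaging error. The characterization is two-sided and holds for each individual input that satisfies our assumptions. Our mixing assumption is quantitative, unlike those of [1], and we show that its rate cannot be relaxed.

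Section 2 proves the averaging result and then gives conditions under which instability passes from (1.3) to (1.1).

Section 3 shows that the averaged flow for Gaussian inputs is Lipschitz uniformly in time, so that the rate is $\sqrt\mu$.

Section 4 constructs inputs for which the rate is much slower, and inputs for which the error is infinite.

## 2. STOCHASTIC AVERAGING OVER AN UNBOUNDED TIME INTERVAL

Let $(X_k)_{k\in\mathbb Z}$ be stationary, and let $\mathcal F_j=\sigma(X_k:k\le j)$. The delay-line structure is not needed in this section. We use the Euclidean norm and set $\operatorname{sgn}0=0$ and $g=F-f$. The positive constants $c,C$ may change from line to line and never depend on $\mu$ or $k$.

**Assumption 1:** There is $B$ such that $P(|u'X_0|\le t|X_0|)\le Bt$ for all unit vectors $u$ and all $t>0$.

This follows from Assumption 2 of [1], which asks that $X_0/|X_0|$ have a bounded density. For $y\ne0$ and any $z$ we have

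$$|F(X,z)-F(X,y)|\le2\sqrt n\,1\{|X'y|\le|X||z-y|\}, \tag{2.1}$$

and therefore

$$|f(z)-f(y)|\le E|F(X_0,z)-F(X_0,y)|\le C|z-y|/|y|. \tag{2.2}$$

So (1.3) has a unique solution $\Phi_ty$ from $y$ until it reaches the origin, after which we put $\Phi_ty=0$. Since $f$ is homogeneous of degree zero, $\Phi_{\lambda t}(\lambda y)=\lambda\Phi_ty$ for $\lambda>0$. We call (1.3) *stable* if every solution tends to zero.

For $m\ge1$, let $\beta(m)$ be the expected total variation distance between the conditional law of $(X_k)_{k\ge m}$ given $\mathcal F_0$ and its unconditional law. Put $\beta(0)=1$.

**Assumption 2:** $\sum_m\beta(m)<\infty$.

Since $\beta$ is nonincreasing, $m\beta(m)\to0$. If $H$ is bounded, $U$ is $\mathcal F_j$-measurable and $\bar H(u)=EH(X_0,u)$, then

$$E\big|E[H(X_k,U)\mid\mathcal F_j]-\bar H(U)\big|\le2\sup|H|\,\beta(k-j),\qquad k\ge j. \tag{2.3}$$

By (2.2), (2.3) and dominated convergence, the covariance

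$$\Gamma(\theta)=\sum_{j\in\mathbb Z}E\,g(X_0,\theta)g(X_j,\theta)'$$

exists and is continuous for $\theta\neq0$. The last assumption is used only for lower bounds.

**Assumption 3:** No solution of (1.3) stays in $\{\theta\ne0:\det\Gamma(\theta)=0\}$ throughout a time interval of positive length.

Remark: Lemma 7 verifies Assumption 3 for a broad class of hidden Markov inputs, including the type simulated in [1]. It fails for symmetric i.i.d. inputs, since the coordinate axes are then invariant and $\Gamma$ is singular on them.

Define the averaging error and the modulus of continuity of the flow by

$$e(\mu)=\sup_{|\theta_0|\le1}\ \sup_{k\ge0}E|\theta_k-\theta_k^a|,$$

$$\omega(\delta)=\sup\{|\Phi_ty-\Phi_tz|:\ t\ge0,\ |y|,|z|\le1,\ |y-z|\le\delta\}.$$

Here $\theta_0$ is deterministic. Other balls of initial values are covered by rescaling. Define $e^d(\mu)$ like $e(\mu)$, with $\Phi_{\mu k}\theta_0$ in place of $\theta_k^a$.

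**Proposition 1:** *Let Assumptions 1 and 2 hold, and let (1.3) be stable. Then $\omega(\delta)\le C\delta^h$ for some $h>0$ and all $\delta\le1$, and for all small $\mu$,*

$$c\sqrt\mu\le e(\mu)\le C\,\omega(\sqrt\mu). \tag{2.4}$$

*If Assumption 3 also holds, then for all small $\mu$,*

$$c\,\omega(\sqrt\mu)\le e(\mu)\le C\,\omega(\sqrt\mu). \tag{2.5}$$

*The same statements hold for $e^d(\mu)$.*

Remark: While the trajectory is at distance $r$ from the origin, it accumulates a random error of order $\sqrt{\mu r}$. The flow turns this into at most $C\sqrt r\,\omega(\sqrt\mu)$, which is summable over geometrically decreasing $r$. For the lower bound we show that the algorithm cannot reliably distinguish two initial values $\sqrt\mu$ apart.

The proof needs six lemmas, all under Assumptions 1 and 2. Stability is used only in Lemmas 3 and 4.

**Lemma 1:** *For $k$ in an interval of at most $N$ integers, let $\zeta_k=H_k(X_k,U_k)$, where $U_k$ is $\mathcal F_{k-m}$-measurable, $|H_k|\le4\sqrt n$ and $\bar H_k=0$. If $E|\zeta_k|\le a$ for all $k$, then*

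$$E\Big|\sum_k\zeta_k\Big|\le CN\beta(m)+C\Big[N\sum_{d\ge0}\min(a,\beta(d))\Big]^{1/2}.$$

**Proof:** Put $\tilde\zeta_k=\zeta_k-E[\zeta_k\mid\mathcal F_{k-m}]$. By (2.3), the subtracted terms contribute at most $CN\beta(m)$. If $j\le k-m$, then $E\tilde\zeta_j'\tilde\zeta_k=0$. If $k-m<j\le k$, then

$$|E\tilde\zeta_j'\tilde\zeta_k|\le C\,E\big|E[\zeta_k\mid\mathcal F_j]\big|\le C\min(a,\beta(k-j)).$$

Summing these estimates bounds $E|\sum\tilde\zeta_k|^2$ as required. ∎

**Lemma 2:** *Suppose that $|\theta_s|\ge2\sqrt n\mu N$ on an event $A\in\mathcal F_{s-1}$. Then for $0\le l\le N$,*

$$E\big[1_A|\theta_{s+l}-\Phi_{\mu l}\theta_s|\big]\le C\mu\sqrt N.$$

*Likewise, $|\theta^a_s|\ge2\sqrt n\mu N$ implies $|\theta^a_{s+l}-\Phi_{\mu l}\theta^a_s|\le C\mu$.*

**Proof:** Shift time so that $s=0$. Off $A$, replace $\theta_0$ by a fixed large vector, so that $A$ may be taken to be the sure event. For $N$ steps all the trajectories considered have norm at least $\sqrt n\mu N$.

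For $m\le k<N$, (2.1) shows that $F(X_k,\theta_k)=F(X_k,\theta_{k-m})$ unless $|X_k'\theta_{k-m}|\le\sqrt n\mu m|X_k|$. By (2.3) and Assumption 1, this event has probability at most $Bm/N+2\beta(m)$. Using also (2.2), we get

$$E\Big|\sum_{k<l}g(X_k,\theta_k)-\sum_{m\le k<l}g(X_k,\theta_{k-m})\Big|\le C(m+N\beta(m)). \tag{2.6}$$

With $m=\lceil\sqrt N\rceil$, Lemma 1 now gives $E|\sum_{k<l}g(X_k,\theta_k)|\le C\sqrt N$. By (2.2),

$$|\theta_l-\Phi_{\mu l}\theta_0|\le\mu\Big|\sum_{k<l}g(X_k,\theta_k)\Big|+\frac CN\sum_{k<l}|\theta_k-\Phi_{\mu k}\theta_0|+C\mu .$$

Take expectations and apply Gronwall's inequality. For $\theta^a$ the first term on the right is absent. ∎

**Lemma 3:** *Let (1.3) be stable. There is a function $V$, positive and smooth off the origin and homogeneous of degree one, with $\nabla V'f\ge1$. Moreover,*

$$|\Phi_ty-\Phi_tz|\le\omega(\delta)\big(\max(|y|,|z|)+|y-z|/\delta\big)\quad\text{for all }y,z\text{ and }\delta>0, \tag{2.7}$$

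*and, for some $h>0$,*

$$\omega(\varepsilon\delta)\le C\varepsilon^h\omega(\delta),\qquad0<\varepsilon,\delta\le1. \tag{2.8}$$

**Proof:** The field $-|y|f(y)$ is Lipschitz and homogeneous of degree one. Its solutions are time changes of those of (1.3), and they tend to zero. By compactness of the sphere, each solution halves its norm within a bounded time, so the origin is asymptotically stable.

Rosier's theorem [9] states that a continuous, homogeneous, asymptotically stable field has a positive definite Lyapunov function, smooth off the origin and homogeneous of degree two, whose derivative along the field is negative off the origin. A multiple of its square root serves as $V$. It follows that $V(\Phi_ty)\le(V(y)-t)^+$ and $|\Phi_ty|\le C|y|$. In particular, $\omega$ is bounded.

For (2.7), put $r=\max(|y|,|z|)$. Cut the segment from $y/r$ to $z/r$ into $\lceil|y-z|/(r\delta)\rceil$ equal pieces, and use homogeneity.

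For (2.8), take $y,z$ in the unit ball with $|y-z|\le\varepsilon_0\delta$. The first time $t_0$ at which $|\Phi_ty|\le1/4$ is at most $C$. By (2.2) and Gronwall's inequality, $\varepsilon_0$ can be fixed so that the two solutions are within $\delta/4$ of each other up to $t_0$. At time $t_0$ both lie in the ball of radius $1/2$. By homogeneity, their later distance is at most $\omega(\delta/2)/2$. Since $\omega(\delta)\ge\delta$, this proves $\omega(\varepsilon_0\delta)\le\omega(\delta)/2$, and iteration gives (2.8). ∎

The next lemma controls the algorithm near the origin. Deducing stability from a fluid limit is a standard idea [10]. We combine it with the reverse-time argument of Loynes [11] and a tail estimate of the kind obtained by Berbee [12].

**Lemma 4:** *Let (1.3) be stable. There are identically distributed integrable variables $Z_k\ge1$, depending only on the input, such that for all $\mu$, $\theta_0$ and $0\le s\le k$,*

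$$|\theta_k|\le C(|\theta_s|+\mu Z_k),\qquad|\theta_k^a|\le C(|\theta^a_s|+\mu).$$

**Proof:** The second bound holds because a step of (1.2) decreases $V$ outside a ball of radius $C\mu$.

For the first, let $\mathcal N$ be a finite $\varepsilon$-net of the unit sphere, with $\varepsilon\le1/4$, and set

$$Y_i=\max_{u\in\mathcal N}\frac1K\Big(\Big|\sum_{k=i}^{i+K-1}g(X_k,u)\Big|+\sum_{k=i}^{i+K-1}1\{|X_k'u|\le2\varepsilon|X_k|\}\Big).$$

By the ergodic theorem, $EY_i\le3B\varepsilon$ for large $K$.

Suppose $|\theta_i|\ge\sqrt n\mu K/\varepsilon$. Then the vectors $\theta_k/|\theta_i|$, $i\le k\le i+K$, lie within $2\varepsilon$ of a single $u\in\mathcal N$. By (2.1), $\theta_{i+K}-\theta_i=-\mu K(f(u)+O(Y_i))$. On the segment between these two points, $\nabla V=\nabla V(u)+O(\varepsilon)$. Hence

$$V(\theta_{i+K})-V(\theta_i)\le\mu K\xi_i,\qquad\xi_i=-1+C_1(\varepsilon+Y_i), \tag{2.9}$$

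where $C_1$ does not depend on $\varepsilon$ or $K$. Fix $\varepsilon$ and then $K$ so that $E\xi_i\le-1/2$.

Go backward from $k$ in steps of $K$. Stop at the first index $i$ for which $i<s+K$ or $|\theta_{i-K}|<\sqrt n\mu K/\varepsilon$. Then $|\theta_i|\le|\theta_s|+C\mu$, and (2.9) applies to every block between $i$ and $k$. This gives the first bound with

$$Z_k=1+\sup_{l\ge0}\sum_{j=1}^l\xi_{k-jK}.$$

It remains to prove integrability. Write $S_l=\sum_{j\le l}\xi_{-jK}$, and let $p_i$ be the probability that $S_l>0$ for some $l\in[2^i,2^{i+1})$. Since $|\xi_j|\le M$ for a constant $M$, we have $EZ_0\le1+2M\sum_i2^ip_i$.

Fix an integer $a$ with $(2^a-2)/4>3M$. For $i\ge a$, split $\{1,\dots,2^{i+1}\}$ into blocks of length $2^{i-a}$. Call a block bad if its average exceeds $-1/4$. If at most two blocks are bad, then $S_l<0$ throughout $[2^i,2^{i+1})$. Otherwise two nonadjacent blocks are bad. By Chebyshev's inequality and Assumption 2, each block is bad with probability at most $C2^{-i}$. Thus

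$$p_i\le C\big(4^{-i}+\beta(2^{i-a})\big),$$

and $\sum2^ip_i<\infty$. ∎

For the next two lemmas, put $T=1/(8\sqrt n)$ and $N=\lfloor T/\mu\rfloor$, and define

$$W_\mu(t)=\sqrt\mu\sum_{k<\lfloor t/\mu\rfloor}g(X_k,\theta_k),\qquad\|w\|_*=|w(T)|+\int_0^T|w(t)|\,dt .$$

The step function $\theta(t)=\theta_{\lfloor t/\mu\rfloor}$ satisfies

$$\theta(t)=\theta_0-\int_0^tf(\theta(s))\,ds-\sqrt\mu\,W_\mu(t)+O(\mu). \tag{2.10}$$

We use the following invariance principle [13]. If $Y_k$ is bounded, centered and stationary with summable mixing coefficients, then $N^{-1/2}\sum_{k<Nt}Y_k$ converges weakly to a Brownian motion with covariance $\sum_jEY_0Y_j'$. The vector form follows from the scalar form by the Cramér–Wold device and the asymptotic independence of increments.

**Lemma 5:** *Let $\mu\to0$ and $\theta_0=y_\mu\to y$, with $1/4\le|y_\mu|\le1/2$. Then $W_\mu$ converges in law, for the norm $\|\cdot\|_*$, to*

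$$W(t)=\int_0^t\Gamma(\Phi_sy)^{1/2}\,d\mathcal B_s,$$

*where $\mathcal B$ is a standard Brownian motion.*

**Proof:** Since $m\beta(m)\to0$, we can choose $m\to\infty$ with $m+N\beta(m)=o(\sqrt N)$. Divide $[0,T]$ into $q$ equal intervals. Let $\psi$ be the step function that agrees with $\Phi_ty$ at their left endpoints. Define $W_\mu^q$ like $W_\mu$, with $\psi(\mu k)$ in place of $\theta_k$.

The terms $\zeta_k=g(X_k,\theta_{k-m})-g(X_k,\psi(\mu k))$, $k\ge m$, satisfy $E|\zeta_k|\le C/q+o(1)$ by (2.2), (2.3) and Lemma 2. Lemma 1 and (2.6) therefore give

$$\limsup_{\mu\to0}E\|W_\mu-W_\mu^q\|_*\le C\Big[\sum_d\min(C/q,\beta(d))\Big]^{1/2}.$$

The right side tends to zero as $q\to\infty$. For fixed $q$, apply the invariance principle jointly at the $q$ values of $\psi$. It shows that $W_\mu^q$ converges in law to $\int_0^t\Gamma(\psi(s))^{1/2}d\mathcal B_s$. By continuity of $\Gamma$, this process converges to $W$ as $q\to\infty$. ∎

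**Lemma 6:** *Let Assumption 3 hold. For each $\varepsilon>0$ there is $p>0$ such that, for all small $\mu$, uniformly over $1/4\le|y|\le1/2$ and $|z-y|\le\sqrt\mu$, the algorithm started at $y$ satisfies*

$$P\big(|\theta_N-\Phi_{\mu N}z|\le\varepsilon\sqrt\mu\big)\ge p .$$

**Proof:** Otherwise there are sequences $\mu\to0$, $y_\mu\to y$ and $z_\mu$ along which the probability tends to zero. By Assumption 3 and continuity, $\Gamma(\Phi_ty)$ is invertible on some compact interval $I\subset(0,T)$ of positive length. Let $\chi$ equal $0$ before $I$, equal $1$ after $I$, and be linear on $I$. Put

$$\gamma(t)=(1-\chi(t))\Phi_ty_\mu+\chi(t)\Phi_tz_\mu .$$

The two solutions stay within $C\sqrt\mu$ of each other. So $\dot\gamma+f(\gamma)$ is $O(\sqrt\mu)$ on $I$ and zero elsewhere. That is,

$$\gamma(t)=y_\mu-\int_0^tf(\gamma(s))\,ds-\sqrt\mu\,w_\mu(t),$$

where the functions $w_\mu$ are uniformly Lipschitz, vanish at $0$, and vary only on $I$.

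Along a subsequence, $w_\mu\to w$ uniformly. The limit belongs to the Cameron–Martin space of $W$, and hence to the support of its law. Comparison with (2.10) and Gronwall's inequality give

$$|\theta_N-\Phi_{\mu N}z_\mu|\le C\sqrt\mu\,\|W_\mu-w_\mu\|_*+C\mu.$$

By Lemma 5, the lower limit of the probability is at least $P(\|W-w\|_*<\varepsilon/(2C))>0$. This is a contradiction. ∎

**Proof of Proposition 1:** The Hölder bound is (2.8) with $\delta=1$.

*Upper bound.* Let $|\theta_0|\le1$ and $\varphi_k=\Phi_{\mu k}\theta_0$. Define deterministic times and radii by

$$k_0=0,\qquad r_j=|\varphi_{k_j}|,\qquad k_{j+1}=k_j+\lfloor r_j/(4\sqrt n\mu)\rfloor,$$

stopping at the first index $J$ with $r_J<8\sqrt n\mu$. Each block reduces $V(\varphi)$ by at least $r_j/(8\sqrt n)$. Hence $r_j\le C(1-c)^j$ and $J\le C\log(1/\mu)$.

Let $\nu$ be the first index $j$ such that $j=J$ or $|\theta_{k_j}-\varphi_{k_j}|>r_j/2$. Fix $k$, and put

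$$l_j=\min(k_j,k),\qquad s=l_\nu,\qquad D_j=|\theta_{l_{j+1}}-\Phi_{\mu(l_{j+1}-l_j)}\theta_{l_j}|.$$

The event $\{j<\nu\}$ belongs to $\mathcal F_{k_j-1}$, and on it $r_j/2\le|\theta_{k_j}|\le3r_j/2$. Lemma 2 gives $E[1_{\{j<\nu\}}D_j]\le C\sqrt{\mu r_j}$.

Write $\theta_s-\varphi_s$ as the telescoping sum of the successive differences of $\Phi_{\mu(s-l_j)}\theta_{l_j}$. Applying (2.7) to each term gives

$$|\theta_s-\varphi_s|\le\omega(\delta)\sum_{j<\nu}(2r_j+D_j/\delta). \tag{2.11}$$

With $\delta=\sqrt\mu$, we obtain $E|\theta_s-\varphi_s|\le C\omega(\sqrt\mu)$.

If $s<k$, the definition of $\nu$ implies $|\varphi_s|\le2|\theta_s-\varphi_s|+8\sqrt n\mu$. Lemma 4 then gives

$$|\theta_k-\varphi_k|\le|\theta_k|+|\varphi_k|\le C|\theta_s-\varphi_s|+C\mu Z_k .$$

This proves $e^d(\mu)\le C\omega(\sqrt\mu)$.

The same argument applies to $\theta^a$, with $D_j\le C\mu$. Taking $\delta=\mu^{3/4}$ in (2.11) and using (2.8), we find

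$$|e(\mu)-e^d(\mu)|\le C\omega(\mu^{3/4})=o(\omega(\sqrt\mu)). \tag{2.12}$$

So the upper bound holds for $e(\mu)$ as well.

*Lower bound in (2.4).* The component $f_1$ is odd and continuous on the sphere, so $f_1(y)=0$ for some $|y|=1/2$. We claim that $\Gamma_{11}(y)>0$. The argument uses Gordin's martingale decomposition and the classical eigenfunction obstruction for coboundaries.

The variables $Y_k=F_1(X_k,y)/2$ are centered and take the values $\pm1/2$. By (2.3), $\eta_k=\sum_{j\ge k}E[Y_j\mid\mathcal F_{k-1}]$ converges in $L^1$. The variables $d_k=Y_k+\eta_{k+1}-\eta_k$ are stationary martingale differences.

If $\Gamma_{11}(y)=0$, then $E|\sum_{k<l}d_k|=o(\sqrt l)$. Burkholder's inequality [14],

$$\lambda P\Big(\sum_{k<l}d_k^2>\lambda^2\Big)\le3E\Big|\sum_{k<l}d_k\Big|,$$

and the ergodic theorem then force $d_k=0$. It follows that $e^{2\pi i\eta_{k+1}}=-e^{2\pi i\eta_k}$, which is impossible for a mixing sequence. This proves the claim.

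Start the algorithm at $y$. By (2.10) and (2.2),

$$\sqrt\mu\,E|W_\mu(T)|\le C\max_{k\le N}E|\theta_k-\Phi_{\mu k}y|+C\mu .$$

By Lemma 5, $\liminf E|W_\mu(T)|\ge E|W(T)|>0$. Thus $e^d(\mu)\ge c\sqrt\mu$. By Lemma 2, $|\theta_k^a-\Phi_{\mu k}y|\le C\mu$ for $k\le N$, so the same bound holds for $e(\mu)$.

*Lower bound in (2.5).* This is a two-point argument in the manner of Le Cam. By (2.12), it suffices to treat $e^d$. Write $\delta=\sqrt\mu$ and $\omega=\omega(\delta)$. By (2.4), we may assume that $\omega\ge C_0\delta$ for a large fixed $C_0$.

Choose two points of the unit ball, at most $\delta$ apart, whose solutions separate by at least $\omega/2$. Let $r$ be the larger of their norms. Since $\omega\le Cr$, we have $r\ge2\delta$ when $C_0$ is large. Multiply both points by $1/(2r)$. The segment joining them now lies in the shell $1/4\le|\cdot|\le1/2$, and the separation is at least $\omega/(4r)$.

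Cut this segment into at most $3/(2r)$ pieces of length at most $\delta$. The solutions from the endpoints of one piece separate by at least $\omega/6$. After rounding the time, we have $y,z$ in the shell and an integer $k$ with

$$|y-z|\le\delta,\qquad|\Phi_{\mu k}y-\Phi_{\mu k}z|\ge\omega/7 .$$

Up to time $3T/2$ the separation is at most $C\delta$. So $\mu k>3T/2$ when $C_0$ is large.

By (2.8), fix $\varepsilon$ so that $\omega(2\varepsilon\delta)\le\omega/21$. Take $p$ from Lemma 6, fix $m$ with $\beta(m)\le p/2$, and put $s=N+m$. For small $\mu$ we have $s\le k$.

Start the algorithm at $y$. With probability at least $p$, $|\theta_s-\Phi_{\mu s}z|\le2\varepsilon\delta$. Both points lie in the unit ball, so on this event $|\Phi_{\mu(k-s)}\theta_s-\Phi_{\mu k}z|\le\omega/21$. At least one of the following must then hold:

$$|\theta_k-\Phi_{\mu k}y|\ge\omega/21,\qquad|\theta_k-\Phi_{\mu(k-s)}\theta_s|\ge\omega/21 .$$

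The first event has probability at most $21e^d(\mu)/\omega$.

For the second, note that $\theta_s$ is one of the $(2m+1)^n$ points $\theta_N+\mu i$, $i\in\{-m,\dots,m\}^n$. All of them lie in the unit ball. The joint law of $\theta_N$ and $(X_j)_{j\ge s}$ is within $\beta(m)$ of the product law in total variation. Under the product law, the algorithm started at time $s$ from any one of these points has mean error at most $e^d(\mu)$. A union bound gives

$$p\le\beta(m)+21\big(1+(2m+1)^n\big)e^d(\mu)/\omega .$$

Hence $e^d(\mu)\ge c\,\omega$. ∎

Lemma 6 also gives an answer, in the sense of moments, to the instability question of [1]. Let $\bar\beta(m)$ be the uniform mixing coefficient, defined like $\beta(m)$ with the essential supremum in place of the expectation.

**Proposition 2:** *Let Assumptions 1 and 3 hold, with $\sum\bar\beta(m)<\infty$. Suppose that $|\Phi_t\theta_0|\ge c_0(1+t)$ for some $c_0>0$ and all $t\ge0$. Then there are $c,\kappa>0$ such that, for all small $\mu$ and all $k$,*

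$$P\big(|\theta_k|\ge c(1+\mu k)\big)\ge(1+\mu k)^{-\kappa}.$$

*In particular, $E|\theta_k|^q\to\infty$ for every $q>\kappa$.*

Remark: The growing solution need not attract any of its neighbors.

**Proof:** With $\bar\beta$ in place of $\beta$, (2.3) holds almost surely and not only in the mean. For $j\ge-1$ it therefore holds under $P(\cdot\mid A)$, for any $A\in\mathcal F_{-1}$ of positive probability. So do Lemma 2 and the estimates in the proof of Lemma 5, with constants independent of $A$. The limit of $W^q_\mu$ is unchanged, because its first $m$ terms are negligible and the conditional law of $(X_k)_{k\ge m}$ is within $\bar\beta(m)$ of the stationary law. Thus Lemma 6 holds under $P(\cdot\mid A)$, uniformly in $A$. Take its constant $p<1$ for $\varepsilon=1/3$.

Put $\varphi_k=\Phi_{\mu k}\theta_0$, $k_0=0$, $r_j=|\varphi_{k_j}|$ and $k_{j+1}=k_j+\lfloor3r_jT/\mu\rfloor$. Then $r_{j+1}\ge5r_j/8$. Let

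$$A_j=\{|\theta_{k_j}-\varphi_{k_j}|\le\sqrt{\mu r_j}\}.$$

Condition on $A_j$ and on the value of $\theta_{k_j}$, which has finitely many possibilities. After division by $3r_j$, the algorithm has stepsize $\mu/(3r_j)$ and Lemma 6 applies. With conditional probability at least $p$,

$$|\theta_{k_{j+1}}-\varphi_{k_{j+1}}|\le\sqrt{\mu r_j/3}\le\sqrt{\mu r_{j+1}}.$$

Hence $P(A_j)\ge p^j$.

The growth hypothesis gives $1+\mu k_{j+1}\ge(1+c)(1+\mu k_j)$, so $j\le C\log(1+\mu k_j)$. On $A_j$, for $k_j\le k<k_{j+1}$, we have $|\theta_k|\ge r_j/2\ge c(1+\mu k)$. The result follows. ∎

## 3. THE AVERAGED FLOW FOR GAUSSIAN INPUTS

Let $x_k$ be a zero-mean stationary Gaussian sequence with $R=EX_0X_0'$ positive definite. Normalize its variance to one. Assumption 1 holds, and the arcsine formula used in [1] reads

$$f(\theta)=\frac2\pi\arcsin\rho,\qquad\rho=\frac{R\theta}{|\theta|_R},\qquad|\theta|_R=(\theta'R\theta)^{1/2}, \tag{3.1}$$

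with the arcsine taken componentwise. The stability of this equation was shown in [1]. To determine the averaging error we must also know how its solutions separate.

**Proposition 3:** *For the field (3.1), $\omega(\delta)\le C\delta$. Consequently, if the Gaussian input satisfies Assumption 2, then $c\sqrt\mu\le e(\mu)\le C\sqrt\mu$ for all small $\mu$.*

Remark: Stable Gaussian ARMA inputs are geometrically $\beta$-mixing [15], so all of them are covered. Assumption 3 is not needed.

**Proof:** The field is not differentiable on the coordinate axes. We therefore first replace it by $a=(2/\pi)\arcsin(\kappa\rho)$, with $1/2\le\kappa<1$. All constants below are independent of $\kappa$.

Since $\rho=\nabla|\theta|_R$ and $\rho'a\ge|\rho|^2/\pi\ge\lambda_{\min}(R)/\pi$, the norm $|\theta|_R$ decreases along solutions at a rate bounded away from zero. The same is true for $\kappa=1$, so (1.3) is stable.

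Put

$$G=R-\rho\rho',\qquad D=\operatorname{diag}\Big(\frac{2\kappa}{\pi\sqrt{1-\kappa^2\rho_i^2}}\Big).$$

Then $G\ge0$ and $D\ge I/\pi$. For any $\xi$, the Cauchy–Schwarz inequality gives $|(G\xi)_i|\le(1-\rho_i^2)^{1/2}(\xi'G\xi)^{1/2}$. Hence $\|DG\|\le C$.

Along a solution, change time by $ds=dt/|\theta|_R$, and let a dot denote $d/ds$. If $\xi$ solves the variational equation, then

$$\dot\rho=-Ga,\qquad\dot a=-DGa,\qquad\dot\xi=-DG\xi .$$

As in the analysis of dual-space preconditioning [16], consider $\Psi(\rho)=\sum_i\int_0^{\rho_i}(2/\pi)\arcsin(\kappa u)\,du$. This function takes values in $[0,n]$, and $\dot\Psi=-b^2$ with $b^2=a'Ga$. Therefore

$$\int b^2\,ds\le n. \tag{3.2}$$

Decompose $\xi=\sigma a+\zeta$ with $\rho'\zeta=0$. This decomposition is uniformly bounded, because $\rho'a\ge c$. Since $a$ itself solves the variational equation,

$$\dot\zeta=-DG\zeta-\dot\sigma a .$$

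Differentiating $\rho'\zeta=0$ gives $\dot\sigma\,\rho'a=-a'G\zeta-\rho'DG\zeta$, so $|\dot\sigma|\le C|\zeta|$.

Let $Q=\zeta'R\zeta$. Since $R\zeta=G\zeta$, we have $|\zeta'Ga|\le b\sqrt Q$ and

$$\dot Q=-2(R\zeta)'D(R\zeta)-2\dot\sigma\,\zeta'Ga\le(-2c+Cb)Q\le(-c+Cb^2)Q .$$

By (3.2), $|\zeta(s)|\le Ce^{-cs/2}|\xi(0)|$. Integrating the bound on $\dot\sigma$ then gives $|\xi(s)|\le C|\xi(0)|$.

The time-$t$ map of the modified flow is continuous, and its derivative is bounded by $C$ wherever the map is nonzero. It is therefore $C$-Lipschitz.

Now let $\kappa\to1$. The modified solutions converge to $\Phi_ty$ before the latter reaches zero, by continuous dependence. They also converge afterward, because $|\theta|_R$ decreases. So $\Phi_t$ is $C$-Lipschitz for every $t$, and (2.4) completes the proof. ∎

## 4. NON-GAUSSIAN EXAMPLES

This section shows that neither the modulus $\omega$ nor Assumption 2 is an artifact of the proof. All regressors come from a tapped delay line. Both examples insert rare blocks built from three-periodic patterns like the classical destabilizing inputs of [17] and [18]. We first give a test for Assumption 3.

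**Lemma 7:** *Let $S_k$ be a stationary finite-valued sequence. Given this sequence, let the $x_k$ be independent, each with a density determined by $S_k$. Suppose that, with positive probability, $2n-1$ consecutive densities are positive on $(-1,1)$. If Assumptions 1 and 2 hold and $E\operatorname{sgn}(x_0x_1)\ne0$, then Assumption 3 holds.*

**Proof:** On the $i$th coordinate axis, a component of $f$ adjacent to the $i$th equals $\pm E\operatorname{sgn}(x_0x_1)\neq0$. No solution can therefore remain on an axis. It suffices to prove $v'\Gamma(\theta)v>0$ when $v\ne0$ and $\theta$ has at least two nonzero entries.

Let $G=\sum_{k=0}^{n-1}v'F(X_k,\theta)$ be the sum of the terms that involve $x_0$. We show that $G$ varies with $x_0\in(-1,1)$ for an open set of values of the other $2n-2$ inputs in $(-1,1)$.

Suppose that some open orthant, with sign vector $s$, meets $\theta^\perp$ and has $v's\neq0$. Choose $i$ with $\theta_i\ne0$. By varying $x_0$, we can cross the hyperplane $X_{i-1}'\theta=0$ with $X_{i-1}$ in that orthant. The other discontinuity hyperplanes of $G$ are distinct from this one, so the crossing point can avoid them. Then $G$ jumps by $\pm2v's$.

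If $\theta$ has at least three nonzero entries, the sign vectors of the orthants meeting $\theta^\perp$ span $\mathbb R^n$. If it has exactly two, they span $(\operatorname{sgn}\theta)^\perp$. The only remaining case is thus $v=\lambda\operatorname{sgn}\theta$, with two nonzero entries a distance $d$ apart. In that case the part of $G$ that depends on $x_0$ is $\pm\lambda\operatorname{sgn}(x_0)(\operatorname{sgn}x_d+\operatorname{sgn}x_{-d})$, which again varies with $x_0$.

Now condition on all the $S_k$ and on all $x_k$ with $k$ not divisible by $n$. The sum $\sum_{k<nl}v'F(X_k,\theta)$ splits into $l$ conditionally independent translates of $G$. Each has the same positive expected conditional variance. The variance of the sum is therefore at least $cl$, which gives $v'\Gamma(\theta)v>0$. ∎

**Proposition 4:** *Let $n=6$. For every $h>0$ there is a bounded, geometrically $\beta$-mixing input satisfying Assumptions 1–3, for which (1.3) is stable and $e(\mu)\ge c\mu^h$ for all small $\mu$.*

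**Proof:** Let $Y^1,Y^2,Y^3$ be the three permutations of $(3,-1,-1)$, and put $b^j=(Y^j,-Y^j)\in\mathbb R^6$. Let $\mathbf 1$ be the vector of ones and $w=(1,1,1,-1,-1,-1)'$. Then

$$\mathbf 1'b^j=0,\qquad w'b^j=2,\qquad\sum_j\operatorname{sgn}b^j=-w. \tag{4.1}$$

Call a sample *ordinary* if it is uniform on $[-1,1]$, and *large* if it is uniform on $[-101,-100]\cup[100,101]$. Form the input as the stationary concatenation of independent words. With probability $1-\alpha$, a word is a single ordinary sample. With probability $\alpha$, it consists of five ordinary samples, one large sample, a block of six samples, and one more large sample. When the block fills the regressor, it equals $b^j+\eta\xi$. Here $j$ is uniform on $\{1,2,3\}$, $\xi$ is uniform on $[-1,1]^6$, and $0<\eta<1/6$. All these choices are independent.

This input has the form required in Lemma 7, with an irreducible aperiodic hidden Markov chain. It is therefore geometrically mixing. The regressor has a bounded density with bounded support, so Assumption 1 holds.

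Long words occur with frequency $\lambda=\alpha/(1+12\alpha)$. The sums of products of adjacent signs in $b^1,b^2,b^3$ are $1,-5,1$. Hence $E\operatorname{sgn}(x_0x_1)=-\lambda\neq0$, and Assumption 3 holds.

Each long word produces one regressor equal to the block and twelve regressors containing exactly one large sample. All other regressors consist of ordinary samples. Their averaged field $f^0$ satisfies, for $\theta\ne0$,

$$\theta'f^0(\theta)=\sum_i|\theta_i|\,P\Big(|\theta_ix_i|>\Big|\sum_{l\ne i}\theta_lx_l\Big|\Big)>0,$$

where the $x_i$ are independent ordinary samples. By continuity and homogeneity, $\theta'f^0(\theta)\ge c|\theta|$. Since $f=f^0+O(\lambda)$ uniformly in $\eta$, we can fix $\alpha$ so that (1.3) is stable for every $\eta$.

Consider $\theta=p\mathbf 1+qw$ with $p>0$ and $|q|\le p/2$. A large sample then determines the sign of $X'\theta$, since $100(p/2)>5\cdot4\cdot(3p/2)$. By the symmetry of that sample, a regressor containing it in position $i$ has mean update equal to the $i$th unit vector. Using (4.1), we get

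$$f(\theta)=(1-13\lambda)f^0(\theta)+2\lambda\mathbf 1-\frac\lambda3\,w\,E\operatorname{sgn}(2q+\eta\xi'\theta).$$

By permutation symmetry, $f^0(\theta)$ lies in the span of $\mathbf 1$ and $w$, and its $w$-component vanishes at $q=0$. By (2.2), this component is at most $C|q|/p$ in magnitude. So solutions stay in the plane as long as $|q|<p/2$, and the ray $q=0$ is invariant.

The variable $\xi'\theta$ is symmetric, unimodal and supported in $[-6p,6p]$. For $0<q\le3\eta p$, it follows that

$$E\operatorname{sgn}(2q+\eta\xi'\theta)=P(\eta|\xi'\theta|<2q)\ge q/(3\eta p).$$

In this sector, therefore,

$$|\dot p|\le1,\qquad\dot q\ge\Lambda q/p,\qquad\Lambda=\lambda/(9\eta)-C .$$

Take $\eta$ so small that $\Lambda>0$ and $1/(2(1+\Lambda))\le h$. Then $qp^\Lambda$ is nondecreasing in the sector.

Start at $p=1/3$, $q=\delta/3$, with $\delta$ small. The solution tends to zero, so it must leave the sector through $q=3\eta p$. At that moment $q^{1+\Lambda}\ge c\delta$. The solution from $\mathbf 1/3$ starts within $\delta$ of this one and keeps $q=0$. Hence $\omega(\delta)\ge c\delta^{1/(1+\Lambda)}$, and (2.5) gives the result. ∎

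**Proposition 5:** *Let $n=3$, and let $b(m)$ be any nonincreasing sequence with $b(m)\to0$ and $\sum b(m)=\infty$. There is a stationary input satisfying Assumption 1, with $\beta(m)\le b(m)$ for $m\ge3$, for which (1.3) is stable but $e(\mu)=\infty$ for every $\mu>0$.*

**Proof:** For a small $\alpha>0$, let $\ell_i$, $i\in\mathbb Z$, be i.i.d. with

$$P(\ell=2^j)=\alpha2^{-j}\big(b(2^{j+1})-b(2^{j+2})\big),\qquad j\ge0,$$

and with the remaining mass at zero. Then $E\ell=\alpha b(2)$. Summation by parts and Cauchy condensation give $E\ell^2=\infty$.

Say that burst $i$ covers the times $i\le k<i+\ell_i$. If $k$ is not covered, let $x_k$ be standard normal. Otherwise, let $i$ be the earliest burst covering $k$, and put $x_k=d_{k-i}+\eta\xi_k$. Here $d_0,d_1,\dots$ is the periodic sequence $5,-1,-1,5,\dots$, the $\xi_k$ are uniform on $[-1,1]$, and $\eta<1$ is small. All the underlying variables are independent.

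The density of $X_0$ is at most $Ce^{-|X|^2/2}$, so Assumption 1 holds. The averaged field is within $O(\alpha)$ of (3.1) with $R=I$. Thus $\theta'f(\theta)\ge c|\theta|$ for small $\alpha$, and (1.3) is stable.

For $m\ge3$, deleting the bursts that begin at times $i\le0$ makes $(X_k)_{k\ge m}$ independent of $\mathcal F_0$. It changes that sequence with probability at most $E(\ell-m+2)^+$. Hence, for $\alpha\le1/2$,

$$\beta(m)\le2E[\ell;\,\ell\ge m-1]\le2\alpha b(2m-2)\le b(m).$$

The sequence $\theta_k^a$ is bounded, because $|\theta^a_k|$ decreases outside a ball. It is therefore enough to prove $\sup_kE|\theta_k|=\infty$ whenever the first entry of $\theta_0$ is not an integer multiple of $\mu$. By scaling, take $\mu=1$.

*A burst can produce linear growth.* Put $M=3I-2\cdot\mathbf 1\mathbf 1'$ and $Q(\theta)=\theta'M\theta$. Inside a burst, $X=Ms+O(\eta)$, where $s=\operatorname{sgn}X$ runs cyclically through the permutations of $(1,-1,-1)$. One step changes $Q$ by at most

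$$-2|s'M\theta|+C\eta|\theta|+7 .$$

The three vectors $Ms$ span $\mathbb R^3$. So for small $\eta$, three steps decrease $Q$ by at least $c|\theta|-C$. Once $-Q$ is large, $\sqrt{-Q}$ thus increases by a fixed amount every three steps.

Note that $Q((0,1,1)')=-2$. Suppose that a burst begins at a time $i$ not covered by an earlier burst, with $\theta_i$ within a bounded distance of a sufficiently large multiple of $(0,1,1)'$. The first two regressors of the burst move $\theta$ by only $O(1)$, and we conclude that

$$|\theta_{i+j}|\ge cj,\qquad0\le j\le\ell_i. \tag{4.2}$$

*Such a starting position can be reached.* Suppose that $\theta$ and the last two inputs are bounded by a constant $D$. The first entry of $\theta_k$ always stays a fixed distance from zero; call its sign $\sigma_k$. If the next $J$ inputs grow rapidly enough in magnitude, then $\operatorname{sgn}(X_k'\theta_k)=\sigma_k\operatorname{sgn}x_k$ during these steps.

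The signs $a_k=\sigma_k\operatorname{sgn}(x_kx_{k-1})$ can be prescribed freely, and

$$F(X_k,\theta_k)=(\sigma_k,\ a_k,\ \sigma_{k-1}a_ka_{k-1})' .$$

After at most $D+1$ steps, $\sigma_k$ alternates. Let $a_k$ repeat the pattern of six plus signs and two minus signs, with both sign changes at times when $\sigma_{k-1}=-1$. The updates over one period sum to $(0,4,4)'$. After $J$ steps, therefore,

$$\theta=-(J/2)(0,1,1)'+O(D+1).$$

Fix $J$ large enough for (4.2). If no earlier burst is in progress, the probability that no new burst begins during these $J$ steps and that the inputs behave as described is bounded below, uniformly in the past.

*Conclusion.* Suppose that $\sup_kE|\theta_k|<\infty$. For small $\alpha$ and large $D$, at any given time, there is probability at least $1/2$ that no earlier burst is in progress and that $\theta$ and the last two inputs are bounded by $D$. So each time $i\ge J$ is a starting position for (4.2) with probability at least $c$. This event is independent of $\ell_i$.

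If it occurs for $i=k-j$ and $\ell_i>j$, then $i$ is the earliest burst covering $k$. These events are thus disjoint for different $j$, and

$$E|\theta_k|\ge c\sum_{j\le k-J}jP(\ell>j)\longrightarrow\infty,$$

because $E\ell^2=\infty$. This is a contradiction. ∎

## 5. CONCLUSION

Under Assumptions 1 and 2, a stable averaged equation describes the sign-sign algorithm for all time, including its arrival near the origin. Under Assumption 3 as well, the worst mean error has the same order as the separation that the averaged flow can produce from an initial difference of $\sqrt\mu$. The order is $\sqrt\mu$ for Gaussian inputs with summable mixing coefficients, but no power of $\mu$ is valid for all stable, geometrically mixing inputs. No nonsummable mixing rate is enough to guarantee a finite error.

In the unstable direction, under Assumptions 1 and 3 and summable uniform mixing, one linearly growing averaged solution forces the high moments of the algorithm started on it to diverge at small stepsizes.

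We have not treated averaged equations that are neither stable nor have a linearly growing solution. When Assumption 3 fails and the flow is not uniformly Lipschitz, the two bounds in (2.4) also leave a gap.
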